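# When Does a Finite Probabilistic System Have Bounded Relative Values for Every Labelled Reward?

Claude

*Autonomous unpublished manuscript*

## Abstract

Platzman showed that reachability and detectability give a bounded convex solution of the undiscounted optimality equation for a finite probabilistic system (FPS), that is, a finite partially observed Markov decision process. We replace both hypotheses by one reward-free condition, *enterability*, which allows the state estimator to be unstable. Under it, every reward has a bounded convex solution, and damped value iteration converges to one pointwise. The bound is not explicit.

Enterability is necessary and sufficient for the relative values to be bounded for all *labelled* rewards. These may also depend on two consecutive labels, chosen by the decision-maker from a possibly infinite set. The equivalence needs no positivity assumption on transitions or outputs.

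An eight-state example shows that checking the condition on finite-state controllers is not enough, even for ordinary rewards. The condition is undecidable, but a finite linear test is sufficient for it.

## I. INTRODUCTION

In a fully observed Markov decision process, weak communication decides whether the undiscounted optimality equation has a constant-gain solution for every reward. Under partial observation, Platzman [14, Theorem 5.2] obtained a solution from two conditions. Reachability lets the decision-maker put probability on any state. Detectability makes the estimator forget its prior under every strategy. This paper asks how much of this is needed.

Consider the coin of [14]. A fair coin is tossed repeatedly, a sensor reports only whether the face has changed, and a correct guess of the face earns 1. A player who knows the first face earns 1 per step, and an ignorant player earns 1/2. No constant gain exists.

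Now add an input *place*, which earns nothing and tries to lay the coin heads up. With probability 1/2, and without any signal, the coin is lost instead. Until the next placement, every guess is then wrong and the sensor reports a change with probability 1/3.

Under guessing, the estimator still does not forget its prior. No finite record makes an ignorant player certain of the face. Yet ignorance now has bounded cost: one can place the coin, start guessing, and place it again if the frequency of changes looks wrong. What matters is that a mode of operation can be entered, and that entry can be confirmed while operating in it.

We prove that this property, required of every mode, is sufficient for a bounded solution. It is also necessary once labelled rewards are admitted. The modes must include ones that use unbounded memory. The paper is arranged as follows.

- **Problem formulation:** the plant and the two classes of rewards.
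- **State estimation:** the condition, and the partial forgetting that every FPS has.
- **Dynamic programming:** a mode of bounded regret always exists.
- **Fixed point theorem:** sufficiency, necessity, and convergence of the iteration.
- **Testing the condition:** a finite test, and the limits of such tests.

## II. PROBLEM FORMULATION

### a) The plant model

**(2.1) Definition.** An FPS consists of finite nonempty sets $U$, $Y$, $S=\{1,\dots,N\}$ and nonnegative matrices $P(y|u)$ with $\sum_yP(y|u)$ stochastic. The entry $P_{ij}(y|u)$ is the probability that input $u$ moves state $i$ to $j$ and produces output $y$.

A *word* $z$ is a finite string of input-output pairs, and $P(z)$ is the corresponding matrix product. For $A\subset S$, put $A\cdot z=\{j:P_{ij}(z)>0\text{ for some }i\in A\}$.

Let $\Pi$ be the simplex of probability row vectors, with vertices $e^i$ and barycenter $\pi^\circ$. We write $|b|$ for the $\ell^1$ norm, $b(A)=\sum_{i\in A}b_i$, and
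$$T(\pi,z)=\pi P(z)/|\pi P(z)|\qquad(\pi P(z)\ne0).$$

### b) The probability spaces

A *strategy* $\gamma$ maps words to inputs. The set $\Gamma$ of strategies is compact and metrizable in the product topology. Put $\gamma_z(z')=\gamma(zz')$.

A *$\gamma$-word* is a word whose inputs are those prescribed by $\gamma$, and $Z_n(\gamma)$ is the set of $\gamma$-words of length $n$. A $\gamma$-word $z$ is *possible* for $(\pi,\gamma)$ if $\pi P(z)\neq0$.

A prior $\pi$ and a strategy $\gamma$ determine a law $\Pr_{\pi,\gamma}$ for the states $s(k)$, inputs $u(k)$ and outputs $y(k+1)$. The record at time $k$ is the word $z(k)$. It equals $z\in Z_k(\gamma)$ with probability $|\pi P(z)|$. The conditional law of $s(k)$ is $\eta(k)=T(\pi,z(k))$.

### c) The performance indices

**(2.2) Definition.** Let $M$ be any nonempty set of *labels*. A *plan* is a strategy together with a map $\mu$ from words to $M$. Put $m(k)=\mu(z(k))$. A *labelled reward* is
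$$r(k)=R[s(k),u(k),y(k+1),s(k+1),m(k),m(k+1)]$$
with $R$ bounded. It is *ordinary* if $M$ is a single point.

Labels do not act on the plant. They express such things as guesses and switching charges. Ordinary rewards are those of [14]. Define
$$V_K(\pi)=\sup_{\text{plans}}E_{\pi,\gamma}\sum_{k<K}r(k),\qquad \operatorname{sp}(v)=\sup v-\inf v .$$

### d) Statement of the problem

We say that the *relative values are bounded* if $\sup_K\operatorname{sp}(V_K)<\infty$. The problem is to find the plants for which this holds for every labelled reward, and to solve the optimality equation for those plants.

### e) Bibliographic notes

The theory announced in [14] is developed in [15]. Later sufficient conditions use coupling [3], accessibility of beliefs [10], or contraction of the filter kernel [6]. The most recent that we know is Hsu's coupled projective accessibility [9], which relaxes a condition of [10]. It refers to the discounted-optimal strategies of one given reward, so it is not directly comparable with a condition on the plant. It fails for the coin with placement (Section VI). The relation between bounded solutions and bounded discounted spans is classical [7, 17].

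Forgetting in uncontrolled finite filters was characterized by Chigansky and van Handel [4], following Kaijser and Kochman–Reeds. The frames of Section III are a controlled analogue of the dark subspaces of Maassen and Kümmerer [13]. The submultiplicative exterior-product estimate in (3.7) adapts an idea of Benoist, Fraas, Pautrat and Pellegrini [1]; see [2] for convergence to maximal dark subspaces.

Bounding a span by a constant plus a fraction of itself is Platzman's method. The damped iteration is Schweitzer's [18]. Our proof of its convergence combines Ishikawa's theorem [11] with a comparison along optimal trajectories, familiar from weak KAM theory [5]. Standard martingale theorems [12] are used freely.

## III. THE STATE ESTIMATOR

### a) Regimes

**(3.1) Definition.** The *successor* of $(x,\gamma)\in\Pi\times\Gamma$ under a possible word $z$ is $(T(x,z),\gamma_z)$. A *regime* is a nonempty closed subset of $\Pi\times\Gamma$ that contains all successors of its members.

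For fixed $z$, the successor map is continuous and has an open domain. Hence the closure of the set of successors of any pair is a regime.

**(3.2) Definition.** A regime $\mathcal O$ *can be entered from* state $i$ if there are $(x,\gamma)\in\mathcal O$, a state $j\in\operatorname{supp}x$, and a word $w$ with $P_{ij}(w)>0$, such that with positive $\Pr_{e^j,\gamma}$-probability
$$T(\pi^\circ,w\,z(k))\big(\operatorname{supp}xP(z(k))\big)\longrightarrow1 .$$

Thus an initially ignorant observer sees $w$, follows $\gamma$, and may become asymptotically sure that the state is one the regime allows.

**(3.3) Condition (enterability).** Every regime can be entered from every state.

If the output is the new state, (3.3) says that every set of states that can be kept closed is reachable from every state. This is weak communication.

### b) Limit points

**(3.4) Lemma.** Suppose $X(z(n))$ converges $\Pr_{x,\gamma}$-a.s. to a finite limit $X_\infty$. Then almost every path has the following property. If $(T(x,z(n)),\gamma_{z(n)})\to(x^*,\gamma^*)$ along a subsequence and $z$ is possible for $(x^*,\gamma^*)$, then $X(z(n)z)\to X_\infty$ along that subsequence.

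*Proof.* Fix a word $z$ of length $l\ge1$ and a rational $\varepsilon>0$. Consider the event that, given $z(n)$, the continuation $z$ has probability at least $\varepsilon$, and that $|X(z(n)z)-X(z(n))|\ge\varepsilon$.

Apply the conditional Borel–Cantelli lemma to each residue class of $n$ modulo $l$. Almost surely, if this event occurs infinitely often, then $|X(z(n+l))-X(z(n))|\ge\varepsilon$ infinitely often. So it occurs only finitely often. There are countably many pairs $(z,\varepsilon)$. ∎

### c) Frames

Fix a regime $\mathcal O$ for the rest of this section.

**(3.5) Definition.** For $d\ge1$ and $0<c\le1$, let $\Omega(d,c)$ be the set of *frames* $\omega=(x;x^1,\dots,x^d;\gamma)$ such that:

1. $(x,\gamma)\in\mathcal O$, each $x^l\in\Pi$, and $cx^1\le x$;
2. for every $\gamma$-word $z$, the vectors $x^1P(z),\dots,x^dP(z)$ have pairwise disjoint supports, and each has mass $|xP(z)|$.

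A frame lists hypotheses that never merge and that the outputs cannot separate. Each $\Omega(d,c)$ is compact. If it contains $\omega$, it contains the frame $\omega_z$ obtained by updating all components with a possible word $z$.

The set $\Omega(1,1)$ is nonempty, and every frame has $d\le N$. Take the largest $d$ for which some $\Omega(d,c)$ is nonempty, fix such a $c$, and write $\Omega=\Omega(d,c)$. Then
$$\mathcal O^1=\{(x^1,\gamma):\omega\in\Omega\}$$
is a regime.

**(3.6) Definition.** A state $s$ is *clear* for $\omega\in\Omega$ if $e^sP(z)$ and $x^lP(z)$ have disjoint supports for every $\gamma$-word $z$ and every $l\ge2$. Let $A(\omega)$ be the set of clear states.

Directly from the definition, $\operatorname{supp}x^1\subset A(\omega)$ and $A(\omega)\cdot z\subset A(\omega_z)$. For each $s$, the set $\{\omega:s\in A(\omega)\}$ is closed.

### d) Forgetting on clear states

**(3.7) Theorem.** There are $C_*<\infty$ and $\alpha<1$ such that, for all $\omega\in\Omega$, all $b\in\Pi$ supported in $A(\omega)$, all $\Lambda\ge1$ and all $n$,
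$$\sum_z|bP(z)|\,\big|T(b,z)-T(x^1,z)\big|\le C_*\sqrt\Lambda\,\alpha^n .$$
The sum is over those $z\in Z_n(\gamma)$ with $0<|bP(z)|\le\Lambda|x^1P(z)|$.

*Proof.* For real row vectors put $W(a,b)=|a(S)\,b-b(S)\,a|$. This is a seminorm in $b$ that vanishes on multiples of $a$. Define
$$G_n(\omega)=\sum_{z\in Z_n(\gamma)}\ \max_{s\in A(\omega)}W\big(x^1P(z),e^sP(z)\big)^{1/2},\qquad \bar G_n=\sup_\Omega G_n .$$
We have
$$W(x^1P(z),bP(z))=|x^1P(z)|\,|bP(z)|\,|T(b,z)-T(x^1,z)|,$$
and the last factor is at most 2. So the sum in the theorem is at most $\sqrt{2\Lambda}\,\bar G_n$. Cauchy–Schwarz gives $\bar G_n\le N\sqrt2$. It remains to show that $\bar G_n$ decays geometrically.

*Step 1: $G_{n+k}(\omega)\le G_n(\omega)\bar G_k$.* Let $a=x^1P(z)\ne0$ and $q=e^sP(z)$, with $s$ clear. The vector $q'=q-|q|a/|a|$ is supported in $A(\omega_z)$, and $|a||q'|=W(a,q)$. Hence
$$W(aP(z'),qP(z'))=W(aP(z'),q'P(z'))\le W(a,q)\max_{t\in A(\omega_z)}W\big(T(x^1,z)P(z'),e^tP(z')\big).$$
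Take square roots, maximize over $s$, and sum over $z'$ and $z$.

*Step 2: $G_n(\omega)\to0$ for each $\omega$.* Fix a clear state $s$ and work under $\Pr_{x^1,\gamma}$. Put
$$a_n=T(x^1,z(n)),\qquad b_n=e^sP(z(n))/|x^1P(z(n))| .$$
The contribution of $s$ to $G_n(\omega)$ is at most $E\,\big|b_n-|b_n|a_n\big|^{1/2}$. The integrand has second moment at most 2, so it suffices to show that it tends to zero almost surely.

The processes $|b_n|$ and $|(ta_n-b_n)^+|$, for rational $t>0$, are nonnegative supermartingales. This follows from $\sum_y|(qP(y|u))^+|\le|q^+|$. Take a path on which they all converge and satisfy (3.4).

Suppose that the integrand does not tend to zero on this path. Along a subsequence, $\omega_{z(n)}\to\omega^*$, $a_n\to a^*$ and $b_n\to b^*$, with $b^*\neq La^*$, where $L=|b^*|$. Put
$$p=(La^*-b^*)^+,\qquad p'=(La^*-b^*)^-,\qquad h=|p|=|p'|>0 .$$
By (3.4) and continuity in $t$, every word $z$ possible for $(a^*,\gamma^*)$ satisfies
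$$|b^*P(z)|=L|a^*P(z)|,\qquad \big|((p-p')P(z))^+\big|=h|a^*P(z)| .$$

Sum the second identity over the possible words of one length. The total is $h$. But $((p-p')P(z))^+\le pP(z)$, and the vectors $pP(z)$ have total mass $h$. So equality holds for every such word.

It follows that $pP(z)$ and $p'P(z)$ have disjoint supports and that $|pP(z)|=h|a^*P(z)|$. The first identity gives $|p'P(z)|=|pP(z)|$. The possible words exhaust the mass of $p$ and of $p'$, so both vectors vanish for all other $\gamma^*$-words.

Both $p$ and $p'$ are supported in $A(\omega^*)$, and $p\le La^*$. Replacing the component $a^*$ of $\omega^*$ by the two components $p/h,\ p'/h$ therefore gives a frame in $\Omega(d+1,ch/L)$. This contradicts the choice of $d$.

*Step 3.* Each $G_n$ is upper semicontinuous. By Step 2 and compactness, there is an $n_0$ such that every $\omega$ has $G_n(\omega)<1/2$ for some $1\le n\le n_0$. Step 1 then gives
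$$\bar G_n\le\tfrac12\max_{n-n_0\le k<n}\bar G_k\qquad(n\ge n_0).\qquad∎$$

### e) Entry through clear states

**(3.8) Lemma.** If $\mathcal O^1$ can be entered from $i$, then there are $\omega\in\Omega$, $j\in\operatorname{supp}x^1$ and a word $w$ such that $P_{ij}(w)>0$ and $S\cdot w\subset A(\omega)$.

*Proof.* Take $(x^1,\gamma)$, $j$, $w$ as in (3.2), and a frame $\omega$ with these components. Work under $\Pr_{x^1,\gamma}$ and put
$$b_n=\frac{T(\pi^\circ,w)P(z(n))}{|x^1P(z(n))|},\qquad I_n=\frac{|e^jP(z(n))|}{|x^1P(z(n))|}.$$
Let $J_n$ be the mass of $b_n$ outside $\operatorname{supp}x^1P(z(n))$.

The supermartingale $|b_n|$ is almost surely bounded. The bounded martingale $I_n$ converges to the density of the law of the record under $\Pr_{e^j,\gamma}$. So (3.2) implies that the event $\{J_n\to0,\ I_\infty>0\}$ has positive probability. By Lévy's zero-one law, it contains a path along which
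$$\Pr\{J_k\not\to0\mid z(n)\}\longrightarrow0. \tag{3.9}$$

On this path, let $j_n$ index a largest entry of $e^jP(z(n))$. Then $T(x^1,z(n))_{j_n}\ge x^1_jI_n/N$. Pass to a subsequence on which $j_n=j^*$, $S\cdot wz(n)=A^*$ and $\omega_{z(n)}\to\omega^*$. The frame $\omega^*$, the state $j^*$ and any of these words $wz(n)$ satisfy the lemma, provided that $A^*\subset A(\omega^*)$.

Suppose this inclusion fails. Then there are a word $z$, a state $t\in A^*\cdot z$, an index $l\ge2$ and an $\varepsilon>0$ with the following property. For all large $n$ in the subsequence, the continuation $z$ has conditional probability at least $\varepsilon$, and $q=T(x^l,z(n)z)$ has $q_t\ge\varepsilon$.

Given $z(n)z$, a further continuation $z'$ has probability $|qP(z')|$, by (3.5). Hence $|e^tP(z')|/|qP(z')|$ is a martingale with mean 1 and values in $[0,1/\varepsilon]$. Its limit is positive with probability at least $\varepsilon$.

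The support of $e^tP(z')$ is disjoint from that of $x^1P(z(n)zz')$. Since $t\in A^*\cdot z$, the process $J$ dominates a positive multiple of this martingale. The probability in (3.9) is therefore at least $\varepsilon^2$, a contradiction. ∎

## IV. DYNAMIC PROGRAMMING FORMULATION

Fix a labelled reward, scaled so that $0\le R\le1$. On bounded functions on $\Pi\times M$, define
$$[f_\beta v](\pi,m)=\max_u\sum_y\sup_{m'}\Big\{\sum_{s,s'}\pi_sP_{ss'}(y|u)R[s,u,y,s',m,m']+\beta|\pi P(y|u)|\,v\big(T(\pi,(u,y)),m'\big)\Big\},$$
omitting outputs of probability zero. Put $f=f_1$ and let $\theta$ be the zero function. Then $V_K(\pi)=\sup_m[f^K\theta](\pi,m)$.

For $\beta<1$, the fixed point $v_\beta$ of $f_\beta$ is the optimal discounted reward with first label $m$. As a supremum over plans, it is convex and $(1-\beta)^{-1}$-Lipschitz in $\pi$. Changing $m$ changes it by at most 1. Put
$$\varphi_\beta=\sup v_\beta-v_\beta,\qquad D_\beta=\operatorname{sp}(v_\beta),\qquad g_\beta=(1-\beta)\sup v_\beta .$$

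Since $\varphi_\beta\ge0$, the fixed point equation gives, for every plan and every bounded stopping time $\tau$ of the record,
$$\varphi_\beta(\pi,m(0))\le E_{\pi,\gamma}\Big\{\sum_{k<\tau}(g_\beta-r(k))+\varphi_\beta(\eta(\tau),m(\tau))\Big\}. \tag{4.1}$$

Also $g_\beta-(1-\beta)D_\beta\le fv_\beta-v_\beta\le g_\beta$. By monotonicity of $f$,
$$K\big(g_\beta-(1-\beta)D_\beta\big)-D_\beta\le f^K\theta\le Kg_\beta+D_\beta . \tag{4.2}$$
Use the two sides with different discounts and let $K\to\infty$. This gives
$$g_\beta-g_{\beta'}\le(1-\beta)D_\beta\qquad\text{for all }\beta,\beta'<1. \tag{4.3}$$

The next lemma needs no hypothesis on the plant.

**(4.4) Lemma.** There are a sequence $\beta\uparrow1$, constants $g$ and $C_0$, a union $\Pi_0$ of closed faces of $\Pi$, and a regime $\mathcal O\subset\Pi_0\times\Gamma$ such that:

(a) along the sequence, $g_\beta\to g$, and $\varphi_\beta\le C_0$ on $\Pi_0\times M$;

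(b) for each $(x,\gamma)\in\mathcal O$ and each $n$, there is a labelling such that, for every possible word $z$ of length $l\le n$,
$$E_{x,\gamma}\Big\{\sum_{k=l}^{n-1}(r(k)-g)\ \Big|\ z(l)=z\Big\}\ge-C_0-1;$$

(c) if $(x,\gamma)\in\mathcal O$, $b\in\Pi$ and $\operatorname{supp}b\subset\operatorname{supp}x$, then $E_{b,\gamma}\sum_{k<n}(r(k)-g)\le C_0$ for every $n$ and every labelling.

*Proof.* By convexity, for each $\beta$ there are a vertex $e^j$ and a label at which $\varphi_\beta\le1$. Starting there, choose a plan that attains the right side of the fixed point equation within $1-\beta$ after every record. Write $\Phi_k=\varphi_\beta(\eta(k),m(k))$. Then
$$\Phi_k\ge E\{g_\beta-r(k)+\beta\Phi_{k+1}\mid z(k)\}-(1-\beta). \tag{4.5}$$
Choose $\beta\uparrow1$ so that $j$ is constant, $g_\beta\to g$, and the strategies converge to some $\gamma^0$.

By (4.5), $\beta E\{\Phi_{k+1}\mid z(k)\}\le\Phi_k+2$. Hence, for each word $z$ possible for $(e^j,\gamma^0)$, the functions $\varphi_\beta(T(e^j,z),\cdot)$ are uniformly bounded along the sequence.

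If $\operatorname{supp}b\subset\operatorname{supp}x$, then $x\ge\delta b$, where $\delta$ is the least positive entry of $x$. Since $\varphi_\beta$ is concave and nonnegative, $\varphi_\beta(b,m)\le\varphi_\beta(x,m)/\delta$. Let $\Pi_0$ be the union of the faces spanned by the sets $\{j\}\cdot z$, for $z$ possible. There are finitely many such sets, so (a) follows.

Let $\mathcal O$ be the closure of the set of successors of $(e^j,\gamma^0)$. For a fixed successor and a fixed $n$, use the labels of the $\beta$-plan and iterate (4.5). If $\beta$ is far enough along the sequence, this gives (b) with $-C_0-\frac12$ on the right.

Any member of $\mathcal O$ is a limit of successors whose strategies agree with its own to depth $n$. The finitely many conditional beliefs occurring in (b) converge. The expectations are $n$-Lipschitz in those beliefs, whatever the labelling. This proves (b).

In (c), all estimates stay in $\Pi_0$. Apply (4.1) with $\tau=n$ and let $\beta\uparrow1$. ∎

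## V. THE FIXED POINT THEOREM

For an ordinary reward, $f$ acts on functions on $\Pi$. The damped normalized operator is
$$\bar f_\lambda v=\lambda\big(fv-[fv](e^N)\big)+(1-\lambda)v .$$

**(5.1) Theorem.** For any FPS, the following are equivalent.

(A) Condition (3.3) holds.

(B) The relative values are bounded for every label set and every bounded labelled reward.

Suppose they hold. Then, for every ordinary reward and every $0<\lambda<1$, the sequence $\bar f_\lambda^{\,k}\theta$ converges pointwise to a function $v^*$ with these properties:

(i) $fv^*=v^*+g$ for a constant $g$;

(ii) $v^*$ is bounded and convex;

(iii) $v^*-\sup v^*\le f^K\theta-Kg\le v^*-\inf v^*$ for all $K$;

(iv) $v^*-\sup v^*\le v_\beta-g/(1-\beta)\le v^*-\inf v^*$ for all $\beta<1$;

(v) the convergence is uniform if and only if $v^*$ is continuous.

Choosing a maximizing input in (i) gives a stationary policy on the state estimate. From every prior, its expected $K$-step reward is within $\operatorname{sp}(v^*)$ of $Kg$. By (iii), it is average-optimal.

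### a) Proof that (A) implies (B)

Take the sequence $\beta\uparrow1$ and the regime $\mathcal O$ of (4.4). Choose $(\pi_\beta,m_\beta)$ with $\varphi_\beta(\pi_\beta,m_\beta)\ge D_\beta-1$. Pass to a subsequence on which one state $i$ has $\pi_\beta$-probability at least $1/N$.

Form the frames $\Omega$ of $\mathcal O$. By (A), Lemma (3.8) applies. It gives $\omega=(x;x^1,\dots,x^d;\gamma)$, $j$ and $w$, none of which depends on $\beta$. Put
$$\kappa=\min\{x^1_j,\ P_{ij}(w)/N\},\qquad b=T(\pi_\beta,w).$$
Then $|\pi_\beta P(w)|\ge\kappa$, $b_j\ge\kappa$, and $b$ is supported in $A(\omega)$. Below, $O(1)$ and $o(1)$ refer to $\beta\uparrow1$.

*Step 1: $b$ is nearly a worst belief.* Let $l$ be the length of $w$. Apply (4.1) at $(\pi_\beta,m_\beta)$ with $\tau=l$, using the inputs of $w$. The record $w$ has probability at least $\kappa$, and $\varphi_\beta\le D_\beta$ on all other records. Allowing 1 for a change of label, we get
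$$\varphi_\beta(b,m)\ge D_\beta-(l+1)/\kappa-1\qquad\text{for all }m. \tag{5.2}$$

*Step 2: $x^1$ has bounded regret.* Put $n=\lceil(1-\beta)^{-1/2}\rceil$, and take the labelling of (4.4b) for $(x,\gamma)$ and $n$. For a possible word $z$ of length $k\le n$, put
$$H(z)=E_{x^1,\gamma}\Big\{\sum_{t=k}^{n-1}(r(t)-g)\ \Big|\ z(k)=z\Big\}.$$
Put $H=0$ on other words.

The vector $T(x,z)-cT(x^1,z)$ is nonnegative, has mass $1-c$, and is supported in $\operatorname{supp}T(x,z)$. Linearity, (4.4b) and (4.4c) give
$$-C_0-1\le cH(z)+(1-c)C_0,\qquad H(z)\le C_0 .$$
Hence $|H|\le C_1:=(2C_0+1)/c$.

*Step 3: follow the same plan from $b$.* Put $\Lambda=2/\kappa$, and let $\tau$ be the first $k$ with $|bP(z(k))|>\Lambda|x^1P(z(k))|$. The maximal inequality gives $\Pr_{x^1,\gamma}\{\tau<\infty\}\le1/\Lambda$. Since $x^1_j\ge\kappa$, it follows that $\Pr_{e^j,\gamma}\{\tau<\infty\}\le1/2$. Therefore
$$\Pr_{b,\gamma}\{\tau=\infty\}\ge\kappa/2 .$$
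By (3.7),
$$\varepsilon_k:=E_{b,\gamma}\big\{1_{\{\tau>k\}}\,|\eta(k)-T(x^1,z(k))|\big\}\le C_*\sqrt\Lambda\,\alpha^k .$$

Let $k<\tau\wedge n$. The conditional mean of $r(k)-g+H(z(k+1))$ is a linear function of the current belief, with coefficients bounded by $1+C_1$. At the belief $T(x^1,z(k))$, this function equals $H(z(k))$. Telescoping gives
$$E_{b,\gamma}\sum_{k<\tau\wedge n}(g-r(k))\le2C_1+(1+C_1)\sum_k\varepsilon_k=O(1).$$

*Step 4.* Apply (4.1) at $b$ with stopping time $\tau\wedge n$. On $\{\tau>n\}$, compare $\eta(n)$ with $T(x^1,z(n))\in\Pi_0$ by the Lipschitz bound. Elsewhere use $\varphi_\beta\le D_\beta$. By (4.3), $g_\beta-g\le(1-\beta)D_\beta$. Thus
$$\varphi_\beta(b,m(0))\le O(1)+n(1-\beta)D_\beta+C_0+\frac{\varepsilon_n}{1-\beta}+\Big(1-\frac\kappa2\Big)D_\beta .$$

Both $n(1-\beta)$ and $\varepsilon_n/(1-\beta)$ tend to zero. Together with (5.2), this gives $(\kappa/2-o(1))D_\beta\le O(1)$. So $D_\beta\le C$ along the sequence, for some $C$. Letting $\beta\uparrow1$ in (4.2) gives $|f^K\theta-Kg|\le C$ for all $K$. ∎

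### b) Proof that (B) implies (A)

Fix a regime $\mathcal O$ and form $\mathcal O^1$. Since $\operatorname{supp}x^1\subset\operatorname{supp}x$ in every frame, it suffices to show that $\mathcal O^1$ can be entered from every state.

*Step 1: the reward.* Take the compact label set $M=\mathcal O^1$ and write $m(k)=(a(k),\sigma(k))$. Call step $k$ a *break* unless the word $(u(k),y(k+1))$ is possible for $m(k)$ and $m(k+1)$ is the corresponding successor.

Call a state $s$ *light* for $a$ if $a_s<1/(2N)$. Put
$$\chi(s,a)=1\{s\text{ is light for }a\}-a(\{t:t\text{ is light for }a\}).$$
Then $|\chi|\le1$ and $\sum_sa_s\chi(s,a)=0$. At light states, $\chi\ge1/2$. With $C_2=C_*\sqrt{2N}/(1-\alpha)$, define
$$r(k)=-\chi(s(k),a(k))-(C_2+1)\,1\{\text{step }k\text{ is a break}\}.$$

If $(a,\sigma)\in M$, following its successors from the prior $a$ earns mean zero at every step. So $V_K(a)\ge0$. By (B), there is a constant $C$ such that, for every $K$, some plan earns at least $-C$ in $K$ steps from $\pi^\circ$.

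*Step 2: these plans have few bad steps.* Cut time into *runs*, each ending with a break or at the horizon. Call step $k$ *idle* if the true state has been light for the label at every time of the current run, up to and including $k$. Call a step *bad* if it is idle or a break. Each idle step has $-\chi\le-1/2$.

Consider the first non-idle time of a run. Condition on the entire past, including the current state $s$ and label $(a,\sigma)$. Then $a_s\ge1/(2N)$. So $s$ is clear for any frame over this label, and $|e^sP(z)|\le2N|aP(z)|$ for every $z$.

An unbroken continuation $z$ is a $\sigma$-word of conditional probability $|e^sP(z)|$. After it, the state has law $T(e^s,z)$ and the label has belief $T(a,z)$. The conditional mean of $-\chi$ is therefore at most $|T(e^s,z)-T(a,z)|$. By (3.7), the non-idle steps of the run contribute at most $C_2$ to the expected sum of $-\chi$.

The number of runs exceeds the number of breaks by at most one. Hence
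$$-C\le C_2-E\{\#\text{breaks}\}-\tfrac12E\{\#\text{idle steps}\}.$$
So the expected number of bad steps before $K$ is at most $2(C+C_2)$.

*Step 3: a limit plan.* Choose a subsequence of horizons along which the plans converge at every word, to a plan $(\gamma,\mu)$. Arrange also that, for every finite trajectory of states, inputs and outputs, its last step is either bad for all large $K$ or not bad for all large $K$. By Step 2 and Fatou's lemma, $\Pr_{\pi^\circ,\gamma}$-almost every trajectory has only finitely many steps of the first kind.

Fix such a trajectory and a time $k_0$ beyond those steps. For large $K$, step $k_0$ is not idle. Hence there is a $t_0\le k_0$ such that, for infinitely many $K$, the state $s(t_0)$ is not light and steps $t_0,\dots,k_0$ are not breaks. In the limit plan, $a(t_0)_{s(t_0)}\ge1/(2N)$.

Suppose that $k\ge t_0$ and $a(k)_{s(k)}>0$ in the limit plan. Then $a(k)P(y(k+1)|u(k))$ is positive at $s(k+1)$. Step $k$ is not a break for infinitely many $K$. By continuity of the successor map, it is not a break in the limit plan, and $a(k+1)_{s(k+1)}>0$.

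By induction, almost surely the limit plan eventually has no breaks and has $s(k)\in\operatorname{supp}a(k)$.

*Step 4: entry.* Let $\mathcal E_n$ be the event that $s(k)\in\operatorname{supp}a(k)$ for all $k\ge n$. For $k\ge n$,
$$\eta(k)(\operatorname{supp}a(k))\ge\Pr\{\mathcal E_n\mid z(k)\}.$$
Let $k\to\infty$ and then $n\to\infty$. Since $\Pr\{\mathcal E_n\}\uparrow1$, we get $\eta(k)(\operatorname{supp}a(k))\to1$ almost surely.

Fix a state $i$; it has prior probability $1/N$. By countability, there are a word $w$, with $\mu(w)=(a,\sigma)$, and a state $j\in\operatorname{supp}a$ for which the following event has positive probability. The plant starts at $i$ and reaches $j$ with record $w$, no break occurs afterwards, and the convergence above holds.

On this event the continuation follows $\sigma$, and the label beliefs are the updates of $a$. This set of continuations has the same probability under $\Pr_{e^j,\sigma}$ as under $\Pr_{e^j,\gamma_w}$. That probability is positive, which is (3.2). ∎

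### c) Proof of convergence and of (i)–(v)

We use two standard facts.

- A uniformly bounded sequence of convex functions on $\Pi$ has a pointwise convergent subsequence. This is [16, Theorem 10.9], applied to each relatively open face.
- If $F$ is a nonexpansive self-map of a Banach space, $0<\lambda<1$, and the iterates $v_{k+1}=(1-\lambda)v_k+\lambda Fv_k$ are bounded, then $\|Fv_k-v_k\|\to0$ [11].

For an ordinary reward, $f$ preserves convexity and is continuous under pointwise convergence. By part a), a subsequence of $-\varphi_\beta$ converges to a bounded fixed point of $F=f-g$.

The map $F$ is nonexpansive in the supremum norm. So the iterates $v_k$ starting from $v_0=\theta$ are bounded, and $\|Fv_k-v_k\|\to0$. They are continuous and convex, and $\bar f_\lambda^{\,k}\theta=v_k-v_k(e^N)$.

Let $v$ be the pointwise limit of a subsequence $v_{k_i}$. Then $Fv=v$. The function $v$ is upper semicontinuous: if $\pi_n\to\pi$, then $\pi_n\ge(1-o(1))\pi$, and convexity and boundedness give $\limsup v(\pi_n)\le v(\pi)$.

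Fix $\pi$. Consider the chain on $\Pi$ that starts at $\pi$, stays put with probability $1-\lambda$, and otherwise takes one estimator step with a $v$-maximizing input. Let $\rho_n$ be its law at time $n$. Let $c_n$ be the expected sum of $r-g$ over the steps taken by then. We have
$$v(\pi)=c_n+\int v\,d\rho_n,\qquad v_{n+k}(\pi)\ge c_n+\int v_k\,d\rho_n .$$

Choose $n_l\to\infty$ such that $v_{n_l}(\pi)\to\liminf_nv_n(\pi)$ and $\rho_{n_l}\to\rho$ weakly. For fixed $k$, we have $v_{n_l+k}(\pi)-v_{n_l}(\pi)\to0$. The function $v_k-v$ is bounded and lower semicontinuous. Therefore
$$\liminf_nv_n(\pi)-v(\pi)\ge\int(v_k-v)\,d\rho .$$
Along $k=k_i$, the right side tends to zero by bounded convergence. So $\liminf_nv_n$ dominates every subsequential limit, and $v_n\to v$ pointwise. Put $v^*=v-v(e^N)$. This proves convergence, (i) and (ii).

For (iii), apply $f^K$ to $v^*-\sup v^*\le\theta\le v^*-\inf v^*$. For (iv), the function $q=v^*-\sup v^*$ is nonpositive, so $f_\beta q\ge fq=q+g$. Thus $q+g/(1-\beta)$ is a subsolution for $f_\beta$ and lies below $v_\beta$. The upper bound is symmetric.

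For (v), a uniform limit of the $v_k$ is continuous. Conversely, let $v$ be continuous and let $\pi_k\to\pi$. As above, $\limsup v_k(\pi_k)\le v(\pi)$. For $0<t<1$, the point $\pi'=(1-t)\pi+t\pi^\circ$ eventually dominates $(1-t)\pi_k$. Hence
$$v_k(\pi')\le(1-t)v_k(\pi_k)+t\sup_n\|v_n\| .$$
Let $k\to\infty$ and then $t\to0$. This gives $v_k(\pi_k)\to v(\pi)$, and compactness of $\Pi$ gives uniform convergence. ∎

The converse can be stated with finite label sets if the bound is uniform over rewards, as it is in [14].

**(5.3) Corollary.** Suppose one constant $C$ satisfies $\operatorname{sp}(V_K)\le C\operatorname{sp}(R)$ for all $K$ and all rewards with finitely many labels. Then (3.3) holds.

*Proof.* A plan uses finitely many labels up to time $K$. So for any $M$, the function $V_K$ is the increasing limit of the values obtained with finite subsets of $M$. The bound passes to the limit and gives (B). ∎

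Ordinary rewards alone cannot give a converse. With a single input, the original coin has bounded relative values for every ordinary reward. Its regime with known face cannot be entered.

## VI. TESTING THE CONDITION

### a) A finite sufficient test

**(6.1) Proposition.** Condition (3.3) holds if, for all states $i,j$, there are a word $w$ with $P_{ij}(w)>0$ and an integer $\zeta$ with the following property. For every pair $(B,A)=(\{j\}\cdot z_1,\ S\cdot wz_1)$, with $z_1$ any word, and every strategy $\gamma$, no $x,x'\in\Pi$ satisfy
$$\operatorname{supp}x\subset B,\qquad\operatorname{supp}x'\subset A,\qquad|x'P(z)|=|xP(z)|,\qquad(x'P(z))(B\cdot z)=0$$
for all $\gamma$-words $z$ of length at most $\zeta$.

For given $w$ and $\zeta$, this is a finite list of linear feasibility problems.

*Proof.* Given a regime and a state $i$, take any member $(x_0,\gamma)$ and any $j\in\operatorname{supp}x_0$. Put $b=T(\pi^\circ,w)$. Let $J(z)$ be the mass of $bP(z)$ outside $\{j\}\cdot z$, divided by $|e^jP(z)|$. Under $\Pr_{e^j,\gamma}$, the process $J(z(n))$ is a nonnegative supermartingale.

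Suppose its limit is positive on a path satisfying (3.4). Pass to a subsequence on which $(B,A)$ is constant and the shifted strategies converge. Arrange also that $T(e^j,z(n))\to x$ and that the normalized outside part of $bP(z(n))$ tends to some $x'$.

By (3.4), the mass of $x'P(z)$ outside $B\cdot z$ equals $|xP(z)|$ for every possible $z$. At each length these masses sum to 1, which is all the mass of $x'$. So $x,x'$ solve the excluded system.

Hence $J\to0$ almost surely. The posterior mass outside $\{j\}\cdot z(n)$ is at most $J(z(n))/b_j$, so (3.2) holds. ∎

**Platzman's hypotheses pass this test.** Reachability supplies $w$. Detectability supplies, for every $(x,\gamma)$, a possible word $z$ of length $\zeta$ such that all nonzero rows of $P(z)$ have the same support. A nonzero $x'P(z)$ then cannot avoid $B\cdot z$.

**The coin with placement passes with $\zeta=1$.** Take $w$ to be a placement, followed by one reported change if $j$ is tails. Either $A=B$, or one of $x,x'$ is the lost state and the other is a single face. A guess gives these different output laws, and a placement merges them.

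For this coin and the guessing reward, $V_K=K$ at a known face, so $g=1$. If the prior gives the two faces probabilities $\varepsilon$ and $1-\varepsilon$, with $0<\varepsilon\le1/2$, then $V_K\le K-\min(1,K\varepsilon)$. At the lost state, $V_K\le K-1$.

Any bounded solution satisfies $v+K\le V_K+\sup v$. Hence $v\le\sup v-1$ at all these priors. The convex function $v^*$ attains its supremum at a vertex, which must be a known face, and it is discontinuous there. So pointwise convergence cannot be replaced by uniform convergence in (5.1).

The condition of [9] would require a known face to be reachable from a worst prior. That is impossible here.

### b) Finite-state controllers are not enough

Call a regime *finite-state* if only finitely many strategies occur in it.

**(6.2) Proposition.** There is an eight-state FPS in which every finite-state regime can be entered from every state, but for some ordinary reward the equation $fv=v+g$ has no bounded solution.

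*Proof.* A state consists of a bit (0 or 1), a flag (up or down), and a type (1 or 2). To *redraw* the type is to choose it uniformly and independently. The inputs are as follows.

- *Wait.* Type 1 emits $+,-,*$ with probabilities $\frac25,\frac25,\frac15$. Type 2 emits $+,-$ with probabilities $\frac45,\frac15$. The type is redrawn after $*$ and is otherwise unchanged. Independently, a raised flag falls with probability $\frac12$.
- *Test.* The output is $+$ or $-$. With bit 1, the probability of $+$ is $\frac12$. With bit 0, it is $\frac56$ for type 1 and $\frac13$ for type 2. Then a raised flag sets the bit to 1 and falls. The type is redrawn.
- *Set 0* and *set 1.* The bit takes the named value, the flag is chosen uniformly, the type is redrawn, and the output is $*$.

Let $n$ be the number of $+$ outputs minus the number of $-$ outputs since the last redraw. Under $\pi^\circ$, count time 0 as a redraw. Given the record, the type is independent of bit and flag, and the odds of type 2 are $2^n$. A test has the same output law for both bits exactly when $n=1$.

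*Finite-state regimes can be entered.* In such a regime, $(s(k),\gamma_{z(k)})$ is a finite Markov chain. Choose a member $(x,\gamma)$ and $j\in\operatorname{supp}x$ such that $(j,\gamma)$ is recurrent. Let $w$ set the bit of $j$.

If the recurrent class uses a set input, the estimates started from $e^j$ and from $T(\pi^\circ,w)$ coincide after it. If the class only waits, then $j$ has type 2 and a lowered flag, and the posterior of $j$ tends to 1.

Otherwise the class uses tests and no set inputs. After the first test, the two estimates differ only in the bit. We claim that some path in the class, starting with a test, has its next test at $n\ne1$.

To construct it, let the type be redrawn as 2. Let the outputs be $-$ for as many steps as the class has members, stopping if a test occurs. If none occurs, follow a shortest path to a test. Type 2 never emits $*$, so this test has $n\le0$.

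This finite path almost surely recurs infinitely often. Each time, the odds of the wrong bit are multiplied by one of two fixed factors different from 1. These odds form a nonnegative martingale, so they converge, and the limit must be zero. Thus (3.2) holds in every case.

*The reward.* Charge 1 at each step with bit 1. In addition:

- waiting pays $0$ for type 1 and $-6$ for type 2;
- testing pays $-30$ for type 1 and $25$ for type 2;
- setting pays $-6$.

Consider the rule "test if $n\ge1$, otherwise wait". Put $\psi(n)=\Psi(n)/(1+2^n)$, where
$$\Psi(n)=10\,n\,2^n\quad(n\le1),\qquad\Psi(n)=25\cdot2^n-30\quad(n\ge1).$$
Then $-5\le\psi\le25$ and $\psi(0)=0$. Leave out the charge for the bit. The expected reward plus the expected next value of $\psi$ is
$$\frac{-6\cdot2^n+\frac25\big(\Psi(n+1)+\Psi(n-1)\big)}{1+2^n},\qquad\frac{25\cdot2^n-30}{1+2^n},\qquad-6$$
for wait, test and set respectively. Substitution shows that this equals $\psi(n)$ for the input chosen by the rule. For every other input it is at most $\psi(n)-1$.

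From bit 0, a lowered flag and a uniform type, the rule has bounded expected total reward. So a bounded solution would have $g\ge0$. Its stationary policy would then have expected total reward bounded below from $\pi^\circ$. By the calculation above, this policy would almost surely depart from the rule only finitely often, and would satisfy
$$\sum_k\Pr\{\text{bit 1 at time }k\mid z(k)\}<\infty .$$

Waiting forever almost surely drives $n$ to $+\infty$, so a test follows the last departure. The event "bit 1 or flag up" always has positive posterior probability. After that test, bit 1 therefore has positive posterior probability. All later tests occur at $n=1$ with the flag down, so this probability never changes again. The sum diverges, a contradiction. ∎

### c) No exact test exists

**(6.3) Proposition.** Condition (3.3) is undecidable for FPSs with rational entries.

*Proof.* It is undecidable whether a rational probabilistic automaton accepts some string with probability exactly $\frac12$ (Bertoni; see [8]). In the preceding example, replace the type by the state of such an automaton, and modify the inputs:

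- Replace *wait* by the letters of the automaton. They emit $*$ and act on the flag as before.
- With bit 0, a test emits $+$ with probability $\frac34$ in accepting states and $\frac14$ in others. It restarts the automaton, and is otherwise unchanged.
- Provide a set input for each pair of bit and automaton state. Every state is then reachable in one step.

Suppose some string has acceptance probability $\frac12$. Repeat that string followed by a test, starting from bit 0, a lowered flag and the initial automaton state. After any entry word and one test, bit 1 has positive posterior probability, which stays constant. So this regime cannot be entered.

Suppose no such string exists, and take any regime. In each case below, use as entry word a set input leading to $j$.

If some member begins with a set input, enter there; the two estimates coincide after one step. Otherwise, if arbitrarily long strings of letters occur, closedness gives a member that uses only letters. Enter there; only the flag is in doubt, and its probability of being up tends to zero.

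In the remaining case, tests recur and only finitely many strings separate them. Each test after the first multiplies the odds of the wrong bit by a factor from a finite set that excludes 1. These odds tend to zero as before. ∎

## VII. CONCLUSIONS

Enterability replaces reachability and detectability in the fixed point theorem. For every finite plant, it is exactly what bounded relative values require over the class of labelled rewards. The estimator need not forget its prior, and regimes with unbounded memory cannot be left out.

Two limitations remain. Our bound on $\operatorname{sp}(v^*)$ comes from compactness and may depend on the reward, whereas [14] gives an explicit constant under its stronger hypotheses. Our converse uses either an infinite label set or a bound uniform over finite ones. We do not claim it for finite label sets without that uniformity.

## REFERENCES

[1] Benoist, T., Fraas, M., Pautrat, Y. and Pellegrini, C., "Invariant Measure for Quantum Trajectories," *Probab. Theory Related Fields* 174, 2019.

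[2] Benoist, T., Pellegrini, C. and Szczepanek, A., "Dark Subspaces and Invariant Measures of Quantum Trajectories," arXiv:2409.18655, 2024.

[3] Borkar, V. S., "Average Cost Dynamic Programming Equations for Controlled Markov Chains with Partial Observations," *SIAM J. Control Optim.* 39, 2000.

[4] Chigansky, P. and van Handel, R., "A Complete Solution to Blackwell's Unique Ergodicity Problem for Hidden Markov Chains," *Ann. Appl. Probab.* 20, 2010.

[5] Davini, A. and Siconolfi, A., "A Generalized Dynamical Approach to the Large Time Behavior of Solutions of Hamilton–Jacobi Equations," *SIAM J. Math. Anal.* 38, 2006.

[6] Demirci, Y. E., Kara, A. D. and Yüksel, S., "Average Cost Optimality of Partially Observed MDPs: Contraction of Nonlinear Filters and Existence of Optimal Solutions and Approximations," *SIAM J. Control Optim.* 62, 2024.

[7] Fernández-Gaucherand, E., Arapostathis, A. and Marcus, S. I., "Remarks on the Existence of Solutions to the Average Cost Optimality Equation in Markov Decision Processes," *Systems Control Lett.* 15, 1990.

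[8] Gimbert, H. and Oualhadj, Y., "Probabilistic Automata on Finite Words: Decidable and Undecidable Problems," *Proc. ICALP*, 2010.

[9] Hsu, S.-P., "Coupled Projective Accessibility for Average-Cost POMDPs," arXiv:2612.09528, 2026.

[10] Hsu, S.-P., Chuang, D.-M. and Arapostathis, A., "On the Existence of Stationary Optimal Policies for Partially Observed MDPs under the Long-Run Average Cost Criterion," *Systems Control Lett.* 55, 2006.

[11] Ishikawa, S., "Fixed Points and Iteration of a Nonexpansive Mapping in a Banach Space," *Proc. Amer. Math. Soc.* 59, 1976.

[12] Kallenberg, O., *Foundations of Modern Probability*, 2nd ed., Springer, 2002.

[13] Maassen, H. and Kümmerer, B., "Purification of Quantum Trajectories," arXiv:quant-ph/0505084, 2005.

[14] Platzman, L. K., "New Concepts in Nonlinear Infinite-Horizon Stochastic Estimation and Control: The Finite Element Case," *Proc. IEEE Conf. Decision and Control*, San Diego, January 1979; report LIDS-P-868.

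[15] Platzman, L. K., "Optimal Infinite-Horizon Undiscounted Control of Finite Probabilistic Systems," *SIAM J. Control Optim.* 18, 1980.

[16] Rockafellar, R. T., *Convex Analysis*, Princeton University Press, 1970.

[17] Ross, S. M., "Arbitrary State Markovian Decision Processes," *Ann. Math. Statist.* 39, 1968.

[18] Schweitzer, P. J., "Iterative Solution of the Functional Equations of Undiscounted Markov Renewal Programming," *J. Math. Anal. Appl.* 34, 1971.
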